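\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Chat}{\widehat C}
\newcommand{\Ctil}{\widetilde C}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\KL}{KL}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
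\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Symmetry in an unknown clock]{Does symmetry help when the clock is
unknown? Phase transitions for time-warped covariances in sparse functional
data analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A covariance surface of H\"older smoothness $\beta\in(0,2]$ on the circle can be
estimated at the parametric rate from $n$ curves once each is observed at
$m\gtrsim n^{1/(2\beta)}$ random times. Nemb\'e showed that a known rotation
symmetry of order $q$ relaxes this to $m\sqrt q\gtrsim n^{1/(2\beta)}$, down to
$m\asymp n^{1/(4\beta)}$, and that a known change of time scale costs nothing.
We ask what remains when the symmetry holds in an unknown bi-Lipschitz time
scale. The product becomes a sum: the minimax risk is parametric if and only if
$m+q\gtrsim n^{1/(2\beta)}$ and $m\gtrsim m_\circ$, where $m_\circ$ equals
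$n^{(1-\beta)/(2\beta)}$, $n^{1/2}$ or $n^{1/(2\beta)}$ according as
$\beta\le1/2$, $1/2\le\beta\le1$ or $\beta\ge1$. For $\beta\ge1$ no symmetry
moves the threshold. For $\beta<1$ the threshold drops in a single jump, at the
group order where the gain from group averaging saturates. We also find, for
every $m$, the minimax rate for covariances that are stationary up to an unknown
time warping. The bounds match up to constants, apart from a logarithm at
$\beta=1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ independent curves are each recorded, with noise, at $m$ random
times. If their covariance surface $C$ has smoothness $\beta$, bivariate
smoothing estimates it with squared $L^2$ error of order $1/n$ as soon as $m$
reaches
\[
m^*:=n^{1/(2\beta)}.
\]
This is the sparse--dense threshold of Zhang and Wang \cite{ZW}; see Cai and
Yuan \cite{CY11} for the mean function.

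Nemb\'e \cite{N1} studied two operations on a circular domain. If $C$ is
invariant under the group $G_q$ of $q$ rotations, the group-averaged smoother is
parametric when
\begin{equation}\label{eq:known}
m\sqrt q\gtrsim m^*\qquad\text{and}\qquad m\gtrsim n^{1/(4\beta)} .
\end{equation}
If time is reparametrised by a known diffeomorphism, the threshold does not
change.

The first statement presupposes that one knows the time scale, or \emph{clock},
in which the symmetry acts by rotations. The second suggests that the clock is
unimportant. In applications it is often unavailable: a cyclic process may be
symmetric in its own phase, which advances unevenly in recorded time. We
therefore combine the two operations and consider
\[
C(s,t)=\Gamma\bigl(\psi(s),\psi(t)\bigr),
\]
where $\Gamma$ is $G_q$-invariant and the bi-Lipschitz clock $\psi$ is unknown.
The value $q=\infty$ means that $\Gamma$ is stationary. How much of
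\eqref{eq:known} survives?

\subsubsection*{Three answers}
Define
\begin{equation}\label{eq:theta}
\theta:=\begin{cases}
2\beta/(\beta+1),&0<\beta\le1/2,\\
2/3,&1/2\le\beta\le1,\\
2\beta/(2\beta+1),&1\le\beta\le2,
\end{cases}
\qquad
m_\circ:=n^{1/\theta-1}=\begin{cases}
n^{(1-\beta)/(2\beta)},\\
n^{1/2},\\
n^{1/(2\beta)}.
\end{cases}
\end{equation}
In what follows a logarithmic gap remains at the single value $\beta=1/2$.

First, the parametric rate is attainable if and only if
\begin{equation}\label{eq:unknown}
m+q\gtrsim m^*\qquad\text{and}\qquad m\gtrsim m_\circ
\end{equation}
(Theorem~\ref{thm:threshold}). The gradual displacement by $q^{-1/2}$ is lost
entirely. A symmetry of order $q=o(m^*)$ leaves the threshold at $m^*$, even if
the speed of the clock is known to within one per cent.

Second, a large enough symmetry does help, but only for rough covariances. If
$\beta\ge1$ then $m_\circ=m^*$, and even stationarity leaves the threshold in
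place. If $\beta<1$, the threshold falls by a power of $n$, from $m^*$ to
$m_\circ$, when $q$ reaches the order $m^*$. This is exactly the order beyond
which \eqref{eq:known} stops improving. The new floor is $\sqrt n$ throughout
$1/2<\beta\le1$.

Third, for warped stationary covariances we obtain the whole risk curve. For
every $m\ge2$ the minimax risk is of order
\begin{equation}\label{eq:rho}
\rho_{n,m}:=\frac1n+(nm^2)^{-2\beta/(2\beta+1)}+(nm)^{-\theta}.
\end{equation}
For finite $q\ge(nm)^{1/(2\beta+1)}$ it is of order $\rho_{n,m}+q^{-2\beta}$
(Corollary~\ref{cor:rate}). The first two terms of \eqref{eq:rho} form the
saturated rate of \cite{N1}. For bounded $m$, therefore, the one-dimensional
rate found there remains attainable without the clock.

\subsubsection*{Finite versus continuous symmetry}
The jump has a simple cause. Details of the clock at scale $1/k$ affect $C$
through oscillations of frequency $k$ and size $k^{-\beta}$. Under $G_q$, a
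frequency that is a multiple of $q$ may be correlated with the constant mode. A
ripple of amplitude $k^{-\beta}$ in the curves then suffices to create such an
oscillation, and it is hard to see. Under stationarity distinct frequencies are
uncorrelated, so the same oscillation requires a component of amplitude
$k^{-\beta/2}$, which is far more visible. The difficulty in the upper bound is
to use this decorrelation although the frequencies are defined only in the
unknown clock.

\subsubsection*{Related work}
Deformed stationary models go back to Sampson and Guttorp \cite{SG}. Perrin and
Senoussi \cite{PS} studied when a process can be made stationary by a change of
time. Clerc and Mallat \cite{CM} and Anderes and Stein \cite{AS} estimate the
deformation from a single realisation, and Gardner \cite{G} infers time warpings
for cyclostationary signals. We know of no minimax result for these models with
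sparsely sampled replicates. In \cite{N1} and its companion \cite{N2} the
reparametrisation is given.

Without symmetry, Yan and Yao \cite{YY} prove that
$n^{-1}+(nm^2)^{-\beta/(\beta+1)}$ is minimax over bivariate approximation
classes, and Cai and Yuan \cite{CY10} obtain one-dimensional rates in $nm$ for
tensor-product classes. For general nonlinear classes the closest result is the
least-squares oracle inequality of Terada and Yara \cite{TY}, whose stochastic
term is a complexity divided by $nm$. The warped stationary class has metric
entropy of order $\delta^{-1/\beta}$ at accuracy $\delta$, so a bound of that
form gives $(nm)^{-2\beta/(2\beta+1)}$ and cannot take the threshold below
$m^*$. For $\beta<1$ and growing $m$, \eqref{eq:rho} improves on it.

Our pilot estimator selects from a net by pairwise tests, an idea of Le Cam
\cite{LC} and Birg\'e \cite{B}. The tests use medians of means, and one step in
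their analysis is taken from Lugosi and Mendelson \cite{LM}.

\subsubsection*{Organisation and scope}
Section~\ref{sec:framework} sets up the model and Section~\ref{sec:geometry}
proves three deterministic lemmas. Sections~\ref{sec:pilot} and \ref{sec:rates}
construct the estimator, Section~\ref{sec:lower} gives the lower bounds, and
Section~\ref{sec:diagram} combines them. We work with centred Gaussian curves, a
fixed number of observations per curve and a uniform design. No result of
\cite{N1} is used in the proofs. The standard probability inequalities invoked
by name can be found in \cite{GN,LT}.

\section{Framework}\label{sec:framework}

\subsection{Sparse model}
Let $E=\RR/\ZZ$ and $m\ge2$. The data are the pairs $(T_{ij},Y_{ij})$ with
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i\le n,\quad j\le m .
\]
Here the $X_i$ are centred Gaussian processes on $E$ with covariance $C$, the
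$T_{ij}$ are uniform on $E$, the $\varepsilon_{ij}$ are $N(0,\sigma^2)$ with
$\sigma>0$, and all these variables are independent.

Fix $\beta\in(0,2]$, $R>0$ and $\Lambda>1$. With $[\cdot]_\alpha$ the H\"older
seminorm, $\norm F_{C^\beta}$ means $\norm F_\infty+[F]_\beta$ if $\beta\le1$,
and $\norm F_\infty+\norm{\nabla F}_\infty+[\nabla F]_{\beta-1}$ if $\beta>1$.
The letter $c$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ involve
constants that depend only on $\beta,R,\Lambda,\sigma$.

\subsection{Symmetry in an unknown clock}
Let $G_q$ be the group of rotations of $E$ by multiples of $1/q$, and $G_\infty$
the group of all rotations. A surface $\Gamma$ is $G_q$-invariant if
$\Gamma(x+v,y+v)=\Gamma(x,y)$ for all $v\in G_q$.

\begin{definition}
A \emph{clock} is a map $\psi:\RR\to\RR$ with $\psi(0)=0$,
$\psi(t+1)=\psi(t)+1$ and
\[
\Lambda^{-1}(t-s)\le\psi(t)-\psi(s)\le\Lambda(t-s)\qquad(s\le t).
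\]
For $q\in\{1,2,\dots,\infty\}$, let $\cC_q$ be the set of covariances
$C(s,t)=\Gamma(\psi(s),\psi(t))$ such that $\psi$ is a clock, $\Gamma$ is
$G_q$-invariant, and $\norm C_{C^\beta}\le R$, $\norm\Gamma_{C^\beta}\le R$. The
minimax risk is
\[
\cR_q(n,m):=\inf_{\check C}\sup_{C\in\cC_q}\EE\norm{\check C-C}_{L^2(E\times E)}^2 .
\]
\end{definition}

Thus $\cC_1$ consists of all covariances in the H\"older ball, and
$\cC_\infty\subset\cC_q$ for every $q$. We set $q^{-\beta}=0$ for $q=\infty$.

\begin{remark}[A coordinate-free reading]
Suppose that $C$ is invariant under some group of $q$ orientation-preserving
$\Lambda$-Lipschitz homeomorphisms of $E$. The average of Lebesgue measure over
the group is invariant and has a density in $[\Lambda^{-1},\Lambda]$. Its
distribution function is a clock that conjugates the group to $G_q$. For
$\beta\le1$, and up to the values of $R$ and $\Lambda$, membership of $\cC_q$
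therefore says only that $C$ is H\"older and has such a symmetry group.
\end{remark}

\subsection{Notation and standard facts}
We identify a surface $F\in L^2(E\times E)$ with its integral operator. Then
$\norm F$ and $\inner FG$ are the $L^2$, equivalently Hilbert--Schmidt, norm and
inner product. Multiplication on the left acts on the first variable.
Projections are orthogonal, and $P^\perp=I-P$. For a bounded $A\succeq0$ put
\[
|F|_A:=\norm{A^{1/2}FA^{1/2}} .
\]
If $A\preceq aA'$ then $|F|_A\le a|F|_{A'}$. If $A$ is invertible then
$|\inner FG|\le|F|_A|G|_{A^{-1}}$.

Let $H_\ell$ be the projection onto functions constant on dyadic intervals of
length $2^{-\ell}$, and let $P_j=H_j-H_{j-1}$. Let $D_k$ be the projection onto
trigonometric polynomials of degree at most $k$. Write $\beta_1=\min(\beta,1)$.

\begin{lemma}\label{lem:facts}
Let $C$ be a covariance with $\norm C_{C^\beta}\le R$ and eigenvalues
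$\lambda_1\ge\lambda_2\ge\cdots$, and let $X$ be the corresponding continuous
Gaussian process. Then:
\begin{enumerate}
\item[(i)] $\tr C\le R$, $\ \tr(H_\ell^\perp C)\lesssim2^{-\ell\beta_1}$ and
$\lambda_k\lesssim k^{-1-\beta_1}$;
\item[(ii)] $\norm{H_\ell^\perp C}\lesssim2^{-\ell\beta_1}$ and
$\norm{D_k^\perp C}\lesssim k^{-\beta}$;
\item[(iii)] each moment of $\kappa:=\norm X_\infty^2+\sigma^2$ is bounded
uniformly in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\EE(X(s)-X(t))^2\le2R|s-t|^{\beta_1}$. This bounds
$\tr(H_\ell^\perp C)=\EE\norm{H_\ell^\perp X}^2$. Since
$2^\ell\lambda_{2^{\ell+1}}\le\sum_{k>2^\ell}\lambda_k\le\tr(H_\ell^\perp C)$,
it also gives the eigenvalue bound, which is classical \cite{K}. Part (ii)
follows from the H\"older condition and Jackson's theorem in the first variable.
Part (iii) follows from Dudley's bound and Gaussian concentration.
\end{proof}

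\section{The geometry of the warped class}\label{sec:geometry}

To $C\in\cC_q$, with a chosen representation $(\Gamma,\psi)$, we attach
\[
\gamma(u):=\int_0^1\Gamma(u+v,v)\,dv,\qquad
C_\circ(s,t):=\gamma\bigl(\psi(s)-\psi(t)\bigr).
\]

\begin{lemma}[Distance to warped stationarity]\label{lem:near}
We have $\norm\gamma_{C^\beta}\le R$ and
$\norm{C-C_\circ}_\infty\lesssim q^{-\beta}$.
\end{lemma}

\begin{proof}
The first bound holds because $\gamma$ is an average of sections of $\Gamma$.
The function $v\mapsto\Gamma(x+v,y+v)$ has mean $\gamma(x-y)$, period $1/q$ and
bounded $C^\beta$ norm. If $\beta>1$, its derivative vanishes somewhere in each
period. In both cases its oscillation is $O(q^{-\beta})$.
\end{proof}

The next lemma shows that the class has one-dimensional entropy at all scales
coarser than $1/q$. For $\beta>1$ this is not immediate, since the clocks are
only Lipschitz.

\begin{lemma}[Entropy]\label{lem:entropy}
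For every integer $1\le k\le q$, the class $\cC_q$ can be partitioned into at
most $e^{ck}$ sets of diameter at most $ck^{-\beta}$ in the supremum norm.
\end{lemma}

\begin{proof}
The ball of radius $R$ in $C^\beta(E)$ contains a $k^{-\beta}$-net for the
supremum norm with $e^{O(k)}$ elements \cite{KT}. Given $C$, choose $\gamma_0$
in this net close to $\gamma$. By Lemma~\ref{lem:near},
\begin{equation}\label{eq:gamma0}
C(s,t)=\gamma_0\bigl(\psi(s)-\psi(t)\bigr)+O(k^{-\beta}).
\end{equation}
Put $u_a=\psi(a/k)$ for $0\le a\le k$. We label $C$ by $\gamma_0$ and by
integers $z_0=0,z_1,\dots,z_k$.

If $\beta\le1$, take $z_a=\lfloor ku_a\rfloor$. The increments lie in
$[0,\Lambda+1]$, so there are $e^{O(k)}$ possible sequences.

If $\beta>1$, let $\mu=\norm{\gamma_0'}_\infty$ and take
$z_a=\lfloor\mu k^\beta u_a\rfloor$. For $0<a<k$ choose $t$ with
$|\gamma_0'(u_a-\psi(t))|=\mu$, which is possible because $\psi$ is onto. Since
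$|u_{a\pm1}-u_a|\le\Lambda/k$, Taylor's formula in \eqref{eq:gamma0} gives
\[
C\bigl(\tfrac{a+1}k,t\bigr)-2C\bigl(\tfrac ak,t\bigr)+C\bigl(\tfrac{a-1}k,t\bigr)
=\pm\mu\,(u_{a+1}-2u_a+u_{a-1})+O(k^{-\beta}).
\]
The left side is $O(k^{-\beta})$ because $\norm C_{C^\beta}\le R$. Hence $(z_a)$
has bounded second differences. As $0\le z_1\le R\Lambda k$, there are again
$e^{O(k)}$ sequences.

In either case, \eqref{eq:gamma0} shows that two covariances with the same label
differ by $O(k^{-\beta})$ at all grid points $(a/k,b/k)$. On each grid square
their difference is within $O(k^{-\beta})$ of an affine function, so it is
$O(k^{-\beta})$ everywhere.
\end{proof}

The last lemma expresses the decorrelation of distinct frequencies in recorded
time. The correlation of a fine-scale direction with the coarse scales need not
be small. It is, however, controlled by its correlation with the finer scales.

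\begin{lemma}[Fine scales control coarse scales]\label{lem:control}
Let $\beta<1$, $C\in\cC_q$, $\ell\ge0$ and $j\ge1$. For every projection
$Q\preceq P_j$,
\[
\norm{QC}\lesssim\norm{QCH_\ell^\perp}+2^{\ell(1-\beta)-j}+\norm{Q(C-C_\circ)} .
\]
\end{lemma}

\begin{proof}
Let $H^\psi$ replace a function, on each dyadic interval of length $2^{-\ell}$,
by its average with respect to $d\psi$. Then $I-H^\psi$ is a projection in
$L^2(d\psi)$, so its norm on $L^2(dt)$ is at most $\Lambda$. It annihilates the
range of $H_\ell$, so $I-H^\psi=(I-H^\psi)H_\ell^\perp$. Applying this in the
second variable,
\[
C_\circ=C_\circ H_\ell^\perp(I-H^\psi)^*+B,\qquad B:=C_\circ(H^\psi)^* .
\]
If $t$ lies in a dyadic interval that $\psi$ maps onto $[x,y]$, then
\[
B(s,t)=\frac1{y-x}\int_{\psi(s)-y}^{\psi(s)-x}\gamma(u)\,du .
\]
This is Lipschitz in $s$ with constant
$\Lambda R(y-x)^{\beta-1}\lesssim2^{\ell(1-\beta)}$. Therefore
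$\norm{QB}\le\norm{H_{j-1}^\perp B}\lesssim2^{\ell(1-\beta)-j}$, and
\[
\norm{QC_\circ}\le\Lambda\norm{QC_\circ H_\ell^\perp}+c\,2^{\ell(1-\beta)-j}.
\]
Replacing $C_\circ$ by $C$ on both sides costs at most
$(1+\Lambda)\norm{Q(C-C_\circ)}$.
\end{proof}

\section{The variance of pair statistics and a pilot estimator}\label{sec:pilot}

In this section and the next, the target accuracy $\delta$ is defined by
\begin{equation}\label{eq:delta}
\delta^2:=\rho_{n,m}+q^{-2\beta}+\mathbf 1_{\{\beta=1/2\}}(nm)^{-2/3}\log(enm).
\end{equation}
Since $\theta\le2\beta/(\beta+1)$ for all $\beta$, we have
\begin{equation}\label{eq:budget}
n\delta^2\ge1,\qquad \min\{nm^2\delta^2,\ nm\delta,\ q\}\ge\delta^{-1/\beta}.
\end{equation}

\subsection{Pair statistics}
For one curve $X$ and two disjoint sets $J,J'$ of $p$ observation indices each,
define
\[
Z(F):=\frac1{p^2}\sum_{j\in J}\sum_{j'\in J'}Y_jY_{j'}F(T_j,T_{j'}),
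\qquad F\in L^2(E\times E).
\]

\begin{lemma}[Variance]\label{lem:var}
We have $\EE[Z(F)\mid X]=\inner X{FX}$ and
\begin{equation}\label{eq:condvar}
\Var\bigl(Z(F)\mid X\bigr)\le\frac\kappa p\bigl(\norm{FX}^2+\norm{F^*X}^2\bigr)
+\frac{\kappa^2}{p^2}\norm F^2 .
\end{equation}
Moreover $\EE Z(F)=\inner CF$ and $\Var Z(F)\lesssim|F|_A^2$, where
$A=C+p^{-1}I$.
\end{lemma}

\begin{proof}
Given $X$, two summands with no common index are independent. At most $p^3$
ordered pairs of summands share only $j$, and each has covariance at most
$\EE[Y_j^2(FX)(T_j)^2\mid X]\le\kappa\norm{FX}^2$. The pairs sharing only $j'$
are symmetric to these. Each of the $p^2$ summands has variance at most
$\kappa^2\norm F^2$. This proves \eqref{eq:condvar}.

Cauchy--Schwarz, Lemma~\ref{lem:facts}(iii) and the equivalence of Gaussian
moments give $\EE\kappa\norm{FX}^2\lesssim\norm{FC^{1/2}}^2$. Also
$\Var\inner X{FX}\le2|F|_C^2$. Hence
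\[
\Var Z(F)\lesssim|F|_C^2+p^{-1}\bigl(\norm{FC^{1/2}}^2+\norm{C^{1/2}F}^2\bigr)
+p^{-2}\norm F^2=|F|_A^2 .\qedhere
\]
\end{proof}

Let $\Ctil(F)$ be the average of $Z(F)$ over $n$ curves, with
$p=\lfloor m/2\rfloor$. Let $P,Q$ be finite-rank projections, independent of
these curves, whose ranges have orthonormal bases $(f_a)$ and $(g_b)$. We write
$P\Ctil Q:=\sum_{a,b}\Ctil(f_a\otimes g_b)\,f_a\otimes g_b$. Summing the
variances of the coefficients gives
\begin{equation}\label{eq:block}
\EE\norm{P\Ctil Q-PCQ}^2\lesssim\frac1n
\Bigl(\tr(PC)+\frac{\rank P}m\Bigr)\Bigl(\tr(QC)+\frac{\rank Q}m\Bigr).
\end{equation}
Taking $P=Q=D_k$ with $k=\lceil m^*\rceil$ and using Lemma~\ref{lem:facts}(ii),
we recover the classical bound
\begin{equation}\label{eq:classical}
\cR_q(n,m)\lesssim n^{-1}(1+m^*/m)^2 .
\end{equation}

\subsection{The pilot}
By Lemma~\ref{lem:var}, the noise is small in the directions where $C$ is small.
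The pilot reaches the target accuracy in those directions and is allowed a
larger error in the others.

\begin{proposition}[Pilot estimator]\label{prop:pilot}
There is a constant $\delta_0>0$ with the following property. If
$\delta\le\delta_0$, there are an integer $1\le p\le\min(m,1/\delta)$ and an
estimator $\Chat$ with values in $\cC_q$ such that, for every $C\in\cC_q$, with
probability at least $1-c\delta^2$,
\begin{equation}\label{eq:pilot}
\norm{W(C-\Chat)W}\le c\delta,\qquad W:=(I+p\Chat)^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $M\ge2$ be a large constant, fixed below, and let $\delta_0=1/(12M)$. Until
$M$ is fixed, implicit constants do not depend on it. Set
\[
p=\min\Bigl\{\Bigl\lfloor\frac m2\Bigr\rfloor,\Bigl\lfloor\frac1{12M\delta}\Bigr\rfloor\Bigr\},
\quad \eta=Mp\delta\le\frac1{12},\quad
b=\Bigl\lceil\frac{\sqrt M}{\eta^2}\Bigr\rceil,\quad
N=\Bigl\lfloor\frac nb\Bigr\rfloor,\quad g=\Bigl\lfloor\frac m{2p}\Bigr\rfloor .
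\]
By \eqref{eq:budget}, $b\le2\sqrt M/\eta^2\le n$, so $Nb\ge n/2$. Also
$p\ge(24M)^{-1}\min(m,1/\delta)$ and $g\ge m/(4p)$. It follows that
\begin{equation}\label{eq:count}
N\gtrsim M^{3/2}np^2\delta^2,\qquad
Ng\gtrsim\sqrt M\min(nm^2\delta^2,nm\delta)\ge\sqrt M\,\delta^{-1/\beta}.
\end{equation}

Form $N$ disjoint groups of $b$ curves. Cut the observations of each curve into
$g$ disjoint pieces of size $2p$. Each piece provides one statistic $Z(F)$. For
each group and each $a\le g$, average these statistics over the $a$-th pieces of
the curves in the group. Let $\med(F)$ be the median of the resulting $Ng$ block
means, with the midpoint convention so that $\med(-F)=-\med(F)$. The block means
are independent conditionally on the curves. Cutting the curves is what allows
$Ng$ to exceed $n$.

\emph{Step 1: an event concerning the curves.}
Let $A=C+p^{-1}I$ and $w_i=A^{-1/2}X_i$. These Gaussian vectors have covariance
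at most $I$, and by Lemma~\ref{lem:facts}(i)
\[
d:=\EE\norm{w_i}^2\le\sum_k\min(1,p\lambda_k)\lesssim p^{1/(1+\beta_1)} .
\]
Put $\Sigma=(Nb)^{-1}\sum_i\kappa_i\,w_i\otimes w_i$, the sum being over the
curves used. Cauchy--Schwarz gives $\norm{\EE\Sigma}_{\op}\lesssim1$. For
$r\ge2$, the Marcinkiewicz--Zygmund inequality in Hilbert space gives
\[
\EE\norm{\Sigma-\EE\Sigma}^r\le c_r(d/\sqrt n)^r\le c_r'\,\delta^{r\beta_1/(1+\beta_1)},
\]
since $p\le1/\delta\le\sqrt n$. Take $r=2(1+\beta_1)/\beta_1$. By the
inequalities of Markov and Chebyshev, with probability $1-O(\delta^2)$,
\begin{equation}\label{eq:event1}
\norm\Sigma_{\op}\le c,\qquad\frac1{Nb}\sum_i\kappa_i^2\le c .
\end{equation}

For a group $B$, let
$\zeta_B=b^{-1}\sum_{i\in B}(w_i\otimes w_i-\EE\,w_i\otimes w_i)$. Then
$\EE\inner{\zeta_B}G^2\le2\norm G^2/b$ for every surface $G$, and
$\EE\norm{\zeta_B}^2\le3d^2/b$. As in \cite{LM}, consider
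\[
\Xi:=\sup_{\norm G\le1}\frac1N\sum_B\min\Bigl\{1,\frac2\eta|\inner{\zeta_B}G|\Bigr\}.
\]
Symmetrisation and the contraction principle yield
\[
\EE\Xi\lesssim\frac1{\eta\sqrt b}+\frac d{\eta\sqrt{Nb}}
\lesssim M^{-1/4}+\frac1{M\delta\sqrt n}\lesssim M^{-1/4},
\]
where we used $d\lesssim p$. For large $M$ this is at most $1/16$. The
bounded-differences inequality then gives, with probability at least
$1-e^{-N/128}$,
\begin{equation}\label{eq:event2}
\Xi\le1/8 .
\end{equation}

\emph{Step 2: one test surface.}
Condition on curves satisfying \eqref{eq:event1} and \eqref{eq:event2}, and fix
$F$ with $|F|_A=1$. A block mean from group $B$ has conditional expectation
$\inner CF+\inner{\zeta_B}{A^{1/2}FA^{1/2}}$. By \eqref{eq:event2}, the second
term exceeds $\eta/2$ in absolute value for at most one eighth of the blocks. By
\eqref{eq:condvar}, \eqref{eq:event1} and $p^{-1}I\preceq A$, the average over
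blocks of the conditional variances is at most
\[
\frac cb\Bigl[p^{-1}\bigl(\norm{FA^{1/2}}^2+\norm{A^{1/2}F}^2\bigr)+p^{-2}\norm F^2\Bigr]
\le\frac{3c}b\le\frac{3c\eta^2}{\sqrt M}.
\]
For large $M$, Chebyshev's inequality therefore shows that the expected fraction
of block means farther than $\eta$ from $\inner CF$ is at most $1/4$. By
Hoeffding's inequality and homogeneity, for each fixed $F$ the bound
\begin{equation}\label{eq:median}
|\med(F)-\inner CF|\le\eta|F|_A
\end{equation}
fails with conditional probability at most $e^{-Ng/8}$.

\emph{Step 3: the estimator.}
Apply Lemma~\ref{lem:entropy} with $k=\lfloor\delta^{-1/\beta}\rfloor\le q$. It
gives a $c\delta$-net $\cN\subset\cC_q$ with
$\log|\cN|\lesssim\delta^{-1/\beta}$. For $C_u,C_v\in\cN$ put
\[
A_u=C_u+p^{-1}I,\qquad F_{uv}=(A_u+A_v)^{-1}(C_u-C_v)(A_u+A_v)^{-1}=-F_{vu}.
\]
Accept $C_u$ if
\[
|\med(F_{uv})-\inner{C_u}{F_{uv}}|\le3\eta|F_{uv}|_{A_u}\qquad\text{for all }C_v\in\cN .
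\]
Let $\Chat$ be the first accepted element of $\cN$, or its first element if none
is accepted.

Now fix $M$ so large that Steps 1 and 2 apply, that the radius of $\cN$ is at
most $M\delta$, and that $|\cN|^2e^{-Ng/8}\le\exp(-\delta^{-1/\beta})$. The last
requirement can be met by \eqref{eq:count}. With $M$ fixed, \eqref{eq:count} and
\eqref{eq:budget} give $N\gtrsim\min(nm^2\delta^2,n)\ge\delta^{-1/2}$. Hence,
with probability $1-O(\delta^2)$, \eqref{eq:median} holds for all the $F_{uv}$.
We work on this event.

\emph{Step 4: accuracy.}
Let $C_0\in\cN$ satisfy $\norm{C-C_0}\le M\delta$. Then
$|C-C_0|_{A_u^{-1}}\le pM\delta=\eta$ for every $u$. In particular
$A\preceq2A_0$ and $|\inner{C-C_0}F|\le\eta|F|_{A_0}$ for all $F$. With
\eqref{eq:median}, this shows that $C_0$ is accepted.

Write $C_1=\Chat$, $F=F_{10}$ and $x=|C_1-C_0|_{(A_0+A_1)^{-1}}$. Then
$\inner{C_1-C_0}F=x^2$, while $|F|_{A_0}$ and $|F|_{A_1}$ are at most
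$|F|_{A_0+A_1}=x$. Both candidates are accepted, so $x^2\le6\eta x$. Thus
$x\le6\eta\le1/2$. It follows that $A_0-A_1\preceq\frac12(A_0+A_1)$, that is,
$A_0+A_1\preceq4A_1$. Consequently
\[
|C-C_1|_{A_1^{-1}}\le\eta+4x\le25Mp\delta .
\]
Since $W^2=p^{-1}A_1^{-1}$, this is \eqref{eq:pilot}.
\end{proof}

\section{Rates in an unknown clock}\label{sec:rates}

The estimator uses three independent samples of $n$ curves. This is no loss,
because replacing $n\ge3$ by $\lfloor n/3\rfloor$ changes $\delta$ by a bounded
factor. The first sample gives the pilot. The second finds a subspace that
nearly contains the range of $C$. The third corrects the pilot on that subspace.

We condition on a first sample satisfying \eqref{eq:pilot}, and write
$\Delta=C-\Chat$. Let $V$ be the spectral projection of $\Chat$ for the
eigenvalues above $1/p$. For any projection $Q$,
\begin{equation}\label{eq:quiet}
Q\Chat Q\preceq p^{-1}I\quad\Longrightarrow\quad
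\norm{W^{-1}Q}_{\op}^2=\norm{Q(I+p\Chat)Q}_{\op}\le2 .
\end{equation}
This applies in particular to $Q=V^\perp$. Note that Lemma~\ref{lem:facts}
applies to $\Chat$ as well as to $C$.

\subsection{Locating the range of the covariance}
Put $K:=nm\delta^2$. By \eqref{eq:delta},
\begin{equation}\label{eq:K}
K\ge m,\qquad K\ge(nm)^{1-\theta},\qquad K\ge\delta^{2-2/\theta}.
\end{equation}

\begin{proposition}[Range estimator]\label{prop:range}
From the pilot and the second sample one can construct a projection $S$ with
$\rank S\lesssim K$ and $\EE\norm{S^\perp C}^2\lesssim\delta^2$.
\end{proposition}

\begin{proof}
If $\beta\ge1$, then $K\ge\delta^{-1/\beta}$ and $S=D_k$ with
$k=\lceil\delta^{-1/\beta}\rceil$ will do. Assume $\beta<1$.

\emph{Construction.}
Let $U$ project onto the first $r$ eigenvectors of $\Chat$, where
$r=\max\{\rank V,\lceil\delta^{-2/(2\beta+1)}\rceil\}$. By
Lemma~\ref{lem:facts}(i),
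$\rank V\lesssim p^{1/(1+\beta)}\le\delta^{-2/(2\beta+1)}$. Hence
\begin{equation}\label{eq:U}
V\preceq U,\qquad r\lesssim\delta^{-2/(2\beta+1)},\qquad
\norm{U^\perp\Chat}^2\lesssim r^{-1-2\beta}\le\delta^2 .
\end{equation}
Let $V_\ell\preceq H_\ell^\perp$ be the spectral projection of
$H_\ell^\perp\Chat H_\ell^\perp$ for the eigenvalues above $1/p$. The min--max
principle gives $\rank V_\ell\le\rank V\le r$, and the trace bound gives
$\rank V_\ell\lesssim p2^{-\ell\beta}$. The projection $H_\ell^\perp-V_\ell$
satisfies the hypothesis of \eqref{eq:quiet}.

Let $j_0$ and $j_1$ be the least integers with $2^{j_0}\ge K$ and
$2^{j_1}\ge\delta^{-1/\beta}$. If $j_1\le j_0$, take $S=H_{j_0}$ and use
Lemma~\ref{lem:facts}(ii). Otherwise, for $j_0<j\le j_1$, put
$y_j=2^j(nm)^{-1/3}$. By \eqref{eq:K} and $\theta\le2/3$, we have $y_j\ge1$. Let
$\ell(j)\ge0$ be the largest integer with
\[
2^{\ell(j)}\le y_j^{3/(2-\beta)} .
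\]
With $\Ctil$ computed from the second sample, let $S_j\preceq P_j$ project onto
the sum of the ranges of $P_jU$ and $P_j\Ctil V_{\ell(j)}$. Set
\[
S=H_{j_0}+\sum_{j_0<j\le j_1}S_j,\qquad Q_j=P_j-S_j .
\]

\emph{Rank.}
We have $\rank S\le2K+2rj_1$ and $j_1\lesssim\log(1/\delta)$. By \eqref{eq:K},
$K\ge\delta^{-\max(1,\,1/\beta-1)}$. For $\beta\ne1/2$ the number
$\max(1,1/\beta-1)$ is strictly larger than $2/(2\beta+1)$, so
$rj_1\lesssim K$. For $\beta=1/2$, \eqref{eq:delta} gives
$K\ge\delta^{-1}\log^{3/2}(enm)\gtrsim rj_1$.

\emph{Error.}
The $Q_j$ are mutually orthogonal, and
$\norm{S^\perp C}^2=\sum_j\norm{Q_jC}^2+\norm{H_{j_1}^\perp C}^2$. The last term
is $O(\delta^2)$. So is $\sum_j\norm{Q_j(C-C_\circ)}^2$, by
Lemma~\ref{lem:near}. Lemma~\ref{lem:control} therefore gives
\begin{equation}\label{eq:reduce}
\norm{S^\perp C}^2\lesssim\delta^2+\sum_j\Bigl(\norm{Q_jCH_{\ell(j)}^\perp}^2
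+2^{2\ell(j)(1-\beta)-2j}\Bigr).
\end{equation}
Write $\ell=\ell(j)$. By construction $Q_jU=0$ and $Q_j(P_j\Ctil V_\ell)=0$.
Hence $Q_j=Q_jU^\perp=Q_jV^\perp$, and
\[
Q_jCH_\ell^\perp=Q_j\bigl(P_jCV_\ell-P_j\Ctil V_\ell\bigr)
+Q_jV^\perp\Delta(H_\ell^\perp-V_\ell)
+Q_jU^\perp\Chat(H_\ell^\perp-V_\ell).
\]
The squared norms of the third terms sum to at most
$\norm{U^\perp\Chat}^2\lesssim\delta^2$. By \eqref{eq:quiet} and
\eqref{eq:pilot}, those of the second terms sum to at most
\[
2\sum_j\norm{Q_jV^\perp\Delta W}^2\le2\norm{V^\perp\Delta W}^2
\le4\norm{W\Delta W}^2\lesssim\delta^2 .
\]
For the first term we drop $Q_j$ and apply \eqref{eq:block}. Since
$2^j\ge m\ge p$ and $\tr(V_\ell C)\le\tr(H_\ell^\perp C)$, its expected squared
norm is at most a constant times
\[
\frac1n\Bigl(1+\frac{2^j}m\Bigr)\Bigl(2^{-\ell\beta}+\frac{p2^{-\ell\beta}}m\Bigr)
\lesssim\frac{2^{j-\ell\beta}}{nm}.
\]
The choice of $\ell(j)$ balances this with the last term of \eqref{eq:reduce},
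and we obtain
\[
\EE\norm{S^\perp C}^2\lesssim\delta^2+(nm)^{-2/3}\sum_{j_0<j\le j_1}y_j^{(2-4\beta)/(2-\beta)} .
\]
If $\beta>1/2$, the sum is bounded. If $\beta=1/2$, it is $O(\log(enm))$. If
$\beta<1/2$, it is of the order of its last term. In that case \eqref{eq:budget}
gives $2^{j_1}\lesssim(nm)^{1/(\beta+1)}$, so
$y_{j_1}\lesssim(nm)^{(2-\beta)/(3\beta+3)}$ and
\[
(nm)^{-2/3}y_{j_1}^{(2-4\beta)/(2-\beta)}\lesssim(nm)^{-2\beta/(\beta+1)} .
\]
In all three cases the total is $O(\delta^2)$.
\end{proof}

\subsection{The upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $n\ge1$, $m\ge2$ and $1\le q\le\infty$,
\[
\cR_q(n,m)\lesssim\rho_{n,m}+q^{-2\beta}
+\mathbf 1_{\{\beta=1/2\}}(nm)^{-2/3}\log(enm).
\]
\end{theorem}

\begin{proof}
The right side is $\delta^2$. If $\delta>\delta_0$, the zero estimator suffices.
Otherwise compute $\Ctil$ from the third sample, put $G=S\Ctil V$, and define
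\[
\check C=V^\perp\Chat V^\perp+G+(V^\perp G)^* .
\]
Since $C=V^\perp CV^\perp+CV+(V^\perp CV)^*$, we have
\[
\norm{\check C-C}\le\norm{V^\perp\Delta V^\perp}+2\norm{S^\perp C}+2\norm{S\Ctil V-SCV}.
\]
On the event \eqref{eq:pilot}, the first term is $O(\delta)$ by
\eqref{eq:quiet}, and the second is controlled by Proposition~\ref{prop:range}.
As $\rank V\le Rp\le Rm$, \eqref{eq:block} bounds the mean square of the third
by $cn^{-1}(1+K/m)\lesssim\delta^2$.

Finally, project $\check C$ onto the ball of radius $R$ in $L^2(E\times E)$.
This does not increase the loss, and it bounds the loss by $4R^2$. The event on
which \eqref{eq:pilot} fails then contributes $O(\delta^2)$.
\end{proof}

\begin{remark}[The order need not be known]
The symmetry enters the proof only through Lemma~\ref{lem:near}. If the net is
taken in $\bigcup_{q'\ge q}\cC_{q'}$, one estimator attains the bound over this
whole union.
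\end{remark}

\section{Minimax lower bounds}\label{sec:lower}

Apart from the term $1/n$, the lower bounds keep $\Gamma$ fixed and vary only
the clock. All the hypotheses are then automatically covariances.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n\ge1$, $m\ge2$ and $1\le q\le\infty$,
\[
\cR_q(n,m)\gtrsim\rho_{n,m}+\min\bigl\{q^{-2\beta},\,(nm)^{-2\beta/(2\beta+1)}\bigr\}.
\]
\end{theorem}

\begin{proof}
We use Assouad's lemma \cite[Thm.~2.12]{T} in the following form. Let
$C_\omega\in\cC_q$, $\omega\in\{0,1\}^L$, satisfy
$\norm{C_\omega-C_{\omega'}}^2\ge\tau\,d_H(\omega,\omega')$, where $d_H$ is the
Hamming distance. If the Kullback--Leibler divergence between the laws of the
data is $O(1)$ whenever $d_H=1$, then $\cR_q(n,m)\gtrsim L\tau$.

\emph{Information.}
Suppose that the processes $X,X'$ of two hypotheses are functions of the same
standard Gaussian scores. Revealing the scores can only increase the divergence,
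and it leaves a Gaussian regression. Thus
\begin{equation}\label{eq:kl1}
\KL\le\frac{nm}{2\sigma^2}\,\EE\norm{X-X'}^2 .
\end{equation}
Alternatively, given the times, the observations of one curve are centred
Gaussian with covariance matrices $\Sigma,\Sigma'\succeq\sigma^2I$. The sum of
the two directed divergences is
$\frac12\tr[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')]$. If $C$
and $C'$ agree on the diagonal, averaging over the times gives
\begin{equation}\label{eq:kl2}
\KL\le\frac{nm^2}{2\sigma^4}\,\norm{C-C'}^2 .
\end{equation}

\emph{The clocks.}
Fix a nonzero smooth function $\varphi$ supported in $(0,1/2)$ with
$\norm{\varphi'}_\infty\le1-\Lambda^{-1}$. Then $\norm\varphi_\infty\le1/4$. For
$0<h\le1/L$, the formula
\[
\psi_\omega(t)=t+h\sum_{i=1}^L\omega_i\,\varphi(Lt-i+1),\qquad0\le t\le1,
\]
defines a clock. Below, $a>0$ is a small constant and $\xi,\xi'$ are independent
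standard Gaussians. If $L=k$ and $h=1/k$, then $k\psi_\omega(t)$ is a function
of $kt$ with bounded first and second derivatives. The surfaces built from it
below then have $C^\beta$ norm $O(a)$, uniformly in $k$ and $\omega$.

\emph{Finite symmetry.}
Let $q<\infty$, and let $k$ be the least multiple of $q$ with
$k\ge(nm)^{1/(2\beta+1)}$. Take $L=k$, $h=1/k$ and
\[
f_\omega=2+k^{-\beta}\cos(2\pi k\psi_\omega),\qquad
X=\sqrt a\,\xi f_\omega,\qquad C_\omega=a\,f_\omega\otimes f_\omega .
\]
Since $q$ divides $k$, we have $C_\omega\in\cC_q$. By scaling,
\[
\norm{f_\omega-f_{\omega'}}^2=k^{-2\beta-1}d_H(\omega,\omega')
\int_0^{1/2}\bigl[\cos2\pi(x+\varphi(x))-\cos2\pi x\bigr]^2dx .
\]
The integral is positive, because $x+\varphi(x)$ stays in $[0,1/2]$, where
$\cos2\pi x$ is injective. For any real $f,g$, polarisation gives
$\norm{f\otimes f-g\otimes g}^2\ge\frac12\norm{f+g}^2\norm{f-g}^2$. As
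$f_\omega\ge1$, we may take $\tau\asymp k^{-2\beta-1}$. By \eqref{eq:kl1},
neighbouring hypotheses have $\KL\lesssim nmk^{-2\beta-1}\le1$. Therefore
\[
\cR_q(n,m)\gtrsim k^{-2\beta}\gtrsim\min\{q^{-2\beta},(nm)^{-2\beta/(2\beta+1)}\}.
\]

\emph{Stationarity.}
The remaining hypotheses lie in $\cC_\infty$, so they serve for every $q$. For
an integer $k\ge1$, put $\alpha_\omega=2\pi k\psi_\omega$ and
\[
X=\sqrt{ak^{-\beta}}\,(\xi\cos\alpha_\omega+\xi'\sin\alpha_\omega),\qquad
C_\omega(s,t)=ak^{-\beta}\cos\bigl(\alpha_\omega(s)-\alpha_\omega(t)\bigr).
\]
With $\bar\beta=\max(\beta,1)$, we use two choices of parameters:
\begin{enumerate}
\item[(a)] $L=k=\bigl\lceil\min\{(nm)^{1/(\beta+1)},(nm^2)^{1/(2\beta+1)}\}\bigr\rceil$
and $h=1/k$;
\item[(b)] $k=1$, $\ L=2+\bigl\lceil(nm)^{1/(2\bar\beta+1)}\bigr\rceil$ and
$h=L^{-\bar\beta}$.
\end{enumerate}
In case (b), $\psi_\omega(t)-t$ is bounded in $C^{\bar\beta}$. So in both cases
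$C_\omega\in\cC_\infty$ for small $a$. Put $v=k^2h^2/L$. Since
$|\alpha_\omega-\alpha_{\omega'}|\le\pi/2$, the function
$z=e^{\mathrm i\alpha_\omega}-e^{\mathrm i\alpha_{\omega'}}$ satisfies
$\norm z^2\asymp v\,d_H(\omega,\omega')$.

Let $E_0$ be the set of $t$ for which $Lt$ has fractional part at least $1/2$.
It has measure $1/2$, and every $\psi_\omega$ is the identity on it. In both
cases $2k$ is not an odd multiple of $L$, so
$\int_{E_0}e^{-4\pi\mathrm ikt}dt=0$. It follows that
\[
\norm{C_\omega-C_{\omega'}}^2\ge a^2k^{-2\beta}\int_E\int_{E_0}
\bigl(\operatorname{Re}[z(s)e^{-2\pi\mathrm ikt}]\bigr)^2dt\,ds
=\tfrac14a^2k^{-2\beta}\norm z^2 .
\]
Thus we may take $\tau\asymp k^{-2\beta}v$.

In the other direction, $\EE\norm{X-X'}^2=ak^{-\beta}\norm z^2$ and
$\norm{C_\omega-C_{\omega'}}\le2ak^{-\beta}\norm z$. All the $C_\omega$ agree on
the diagonal. By \eqref{eq:kl1} and \eqref{eq:kl2}, neighbouring hypotheses
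satisfy
\[
\KL\lesssim v\min\{nmk^{-\beta},\,nm^2k^{-2\beta}\}.
\]
This is $O(1)$ in case (a), where $v=1/k$, and in case (b), where
$v=L^{-2\bar\beta-1}$. Hence $\cR_q(n,m)\gtrsim k^{2-2\beta}h^2$. The two cases
together give
\[
\cR_q(n,m)\gtrsim(nm^2)^{-2\beta/(2\beta+1)}+(nm)^{-2\beta/(\beta+1)}
+(nm)^{-2\bar\beta/(2\bar\beta+1)} .
\]
The smaller of the last two exponents is $\theta$.

\emph{The term $1/n$.}
Take $L=1$ and the constant covariances $a$ and $a(1+n^{-1/2})$. Even with the
curves fully observed, one sees only $n$ Gaussian variables with one of these
two variances. The divergence is $O(1)$, and $\tau\asymp1/n$.
\end{proof}

\begin{remark}[Smooth clocks]
The clocks above are infinitely differentiable, and $\Lambda$ may be any fixed
number above $1$. In case (b) with $\beta=2$ they are moreover uniformly bounded
in $C^2$. For twice differentiable covariances, an unknown diffeomorphism of the
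kind considered in \cite[\S9]{N1} is therefore enough to return the threshold to
$n^{1/4}$, whatever the symmetry.
\end{remark}

\section{The phase diagram}\label{sec:diagram}

\subsection{The threshold}

\begin{theorem}[Sparse--dense transition in an unknown clock]\label{thm:threshold}
Let $m=m_n\ge2$ and $q=q_n\in\{1,2,\dots,\infty\}$ be arbitrary sequences. If
$\beta\ne1/2$, then $n\cR_q(n,m)$ is bounded if and only if
\[
\liminf_{n\to\infty}\frac{m+q}{n^{1/(2\beta)}}>0\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac m{m_\circ}>0 .
\]
If $\beta=1/2$, these conditions are necessary. They are sufficient once
$m_\circ=\sqrt n$ is replaced by $\sqrt n\,(\log n)^{3/2}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives
\[
n\cR_q(n,m)\gtrsim\Bigl(\frac{m_\circ}m\Bigr)^\theta
+\min\Bigl\{\Bigl(\frac{m^*}q\Bigr)^{2\beta},\Bigl(\frac{m^*}m\Bigr)^{2\beta/(2\beta+1)}\Bigr\},
\]
so both conditions are necessary.

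Conversely, assume them. For those $n$ with $m\ge q$, the ratio $m^*/m$ is
bounded and \eqref{eq:classical} applies. For the other $n$, the ratio $m^*/q$
is bounded, so $q^{-2\beta}$ is at most a constant times $1/n$. The same holds
for $(nm)^{-\theta}$ by the second condition. It also holds for
$(nm^2)^{-2\beta/(2\beta+1)}$, because $m_\circ\ge n^{1/(4\beta)}$ for every
$\beta$. Theorem~\ref{thm:upper} now concludes. At $\beta=1/2$, the strengthened
condition absorbs the logarithmic term.
\end{proof}

\subsection{Three regimes}

\begin{corollary}[Minimax rate]\label{cor:rate}
Let $\beta\ne1/2$. For all $n\ge1$, $m\ge2$ and
$(nm)^{1/(2\beta+1)}\le q\le\infty$,
\[
\cR_q(n,m)\asymp\frac1n+(nm^2)^{-2\beta/(2\beta+1)}+(nm)^{-\theta}+q^{-2\beta}.
\]
For $\beta=1/2$ the same holds with an extra factor $\log(enm)$ on the third
term of the upper bound.
\end{corollary}

\begin{proof}
In this range of $q$, the minimum in Theorem~\ref{thm:lower} equals
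$q^{-2\beta}$. Compare with Theorem~\ref{thm:upper}.
\end{proof}

For $q=\infty$, as $m$ grows, the risk is limited first by the number of pairs,
then by the clock, and finally by the number of curves. Equating the terms of
\eqref{eq:rho} gives the boundaries in Table~\ref{tab:regimes}.

\begin{table}[htbp]
\centering
\caption{Warped stationary covariances. The minimax risk is of order
$(nm^2)^{-2\beta/(2\beta+1)}$ for $m\lesssim m_1$, of the order shown for
$m_1\lesssim m\lesssim m_\circ$, and of order $1/n$ for $m\gtrsim m_\circ$.}
\label{tab:regimes}
\begin{tabular}{@{}llll@{}}
\toprule
Smoothness & $m_1$ & Clock-limited risk & $m_\circ$\\
\midrule
$0<\beta<1/2$ & $n^{\beta}$ & $(nm)^{-2\beta/(\beta+1)}$ & $n^{(1-\beta)/(2\beta)}$\\
$1/2<\beta<1$ & $n^{(1-\beta)/(4\beta-1)}$ & $(nm)^{-2/3}$ & $n^{1/2}$\\
$1\le\beta\le2$ & $1$ & $(nm)^{-2\beta/(2\beta+1)}$ & $n^{1/(2\beta)}$\\
\bottomrule
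\end{tabular}
\end{table}

\begin{remark}[Comparison of the two floors]
We always have $n^{1/(4\beta)}\le m_\circ\le m^*$. The first inequality is an
equality only at $\beta=1/2$. That is the one smoothness at which, up to a
logarithm, the floor in \eqref{eq:known} is reached without knowing the clock.
\end{remark}

\section{Discussion}

Knowing that a covariance has a symmetry is worth much less than knowing how the
symmetry acts. In an unknown clock, a group of fixed order does not change the
order of the sampling requirement, and neither does any group of order
$o(n^{1/(2\beta)})$. Stationarity still gives the one-dimensional rate in sparse
designs, and it lowers the threshold exactly when $\beta<1$.

Four points are not settled here. We do not know whether the logarithm at
$\beta=1/2$ is needed. For $q<(nm)^{1/(2\beta+1)}$ we have located the threshold
but have not determined the rate below it. Our pilot searches an exponentially
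large net and uses the values of $\beta,R,\Lambda,\sigma$, so efficient
computation and adaptation remain to be studied. Finally, the lower bounds hold
a fortiori when the clock is an arbitrary homeomorphism, but
Lemma~\ref{lem:control} uses both Lipschitz bounds. We do not know whether
\eqref{eq:unknown} remains sufficient in that generality when $\beta<1$.

\end{document}
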